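# The Price of Independent Errors with Real Teachers

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ryabko, Vovk and Gammerman showed that a Transductive Confidence Machine keeps its asymptotic rates of erroneous and uncertain predictions when it is given only every $k$th label, with a fixed delay. With an ideal teacher its errors are also independent. We determine what it costs any randomised predictor to keep this stronger property. The examples are i.i.d., the label space is finite, and the significance level is fixed. The teaching schedule is known in advance and reveals a fraction $p>0$ of the labels, with a sublinear number awaiting delivery. Among predictors whose errors are independent Bernoulli trials at the given level under every distribution, we find the least asymptotic rate of uncertain predictions. It is given by a variational formula, and one predictor attains it almost surely for all distributions. For small significance levels and noisy, non-uniform labels, the best possible gain over blind guessing is of order $\sqrt p$.

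## 1 Introduction

A region predictor answers each object with a set of labels. It errs when the set misses the true label, and it is *uncertain* when the set has two or more elements. Suppose that the examples are i.i.d. and that every label is disclosed at once. A randomised Transductive Confidence Machine (TCM, now called a smoothed conformal predictor) is then *exact*: under every distribution its errors are independent, and each has the prescribed probability $\delta$ [10]. Exactness costs nothing asymptotically, since one TCM attains the least rate of uncertain predictions compatible with error rate $\delta$ [11].

Ryabko, Vovk and Gammerman [8] introduced teachers who delay some labels and withhold others. They gave conditions under which a TCM keeps both of its asymptotic rates, but their theorem does not cover independence. We ask how much efficiency must be given up to have independence as well, allowing any predictor. Theorem 1 gives a lower bound and a matching construction for every distribution.

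Two cases illustrate the answer. With $K$ labels and $\delta<1-1/K$, a predictor can ignore the data, output a uniformly random label with probability $\delta K/(K-1)$, and otherwise output all labels. This blind predictor is exact. Suppose that every $k$th label is revealed, and that the conditional label probabilities are bounded away from zero and not uniform. Running a TCM on the revealed trials and guessing blindly elsewhere improves the rate of uncertain predictions by order $1/k$. The best exact predictor improves it by order $1/\sqrt k$. So the theorem of [8], in which the rate does not depend on $k$, cannot be extended to exactness.

In the second case the label is a function of the object and $\delta=0.05$. Withholding one label in nine then costs nothing, while withholding one in eight forces a positive rate of uncertain predictions.

Our construction works at one significance level and uses its knowledge of the schedule. It is not a TCM, and we claim nothing about its running time or speed of convergence.

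Earlier work on real teachers uses weaker notions of validity; see [3, Section 6]. Nouretdinov and Vovk [6] characterised the schedules that preserve calibration in probability. Recent methods for intermittent or delayed feedback, such as [2, 13], control long-run coverage. Ordinary conformal predictions that share a calibration set are dependent [1], with a joint law given by a Pólya urn [4]. The closest result to ours is [11], which covers the ideal teacher. We know of no earlier determination of the optimal rate for exact predictors when a positive fraction of the labels is withheld.

## 2 Preliminaries

The examples $(x_i,y_i)$ are drawn independently from a distribution $P$ on $\mathbf X\times\mathbf Y$, where $\mathbf Y=\{1,\dots,K\}$ and $K\ge2$. We assume that the σ-algebra of $\mathbf X$ is countably generated, as it is for any separable metric space. Fix a refining sequence of finite partitions $\mathcal A_1,\mathcal A_2,\dots$ that generates it.

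We write $\eta(x)=\eta(\cdot\mid x)$ for the conditional distribution of the label, $\bar S$ for $\mathbf Y\setminus S$, and $D$ for the Kullback–Leibler divergence. The prediction at trial $n$ is $\Gamma_n\subseteq\mathbf Y$, and $\mathrm{err}_n$ is the indicator of $y_n\notin\Gamma_n$. The number of $i\le n$ with $|\Gamma_i|>1$ is $\mathrm{Unc}_n$.

The level $\delta\in(0,1)$ is fixed throughout. Put
$$\Lambda(\lambda)=\ln(1-\delta+\delta e^\lambda),\qquad \sigma(\lambda)=\Lambda(\lambda)-\delta\lambda .$$
For some $c_\delta>0$,
$$\sigma(\lambda)\ge c_\delta\min(\lambda^2,|\lambda|).\tag{1}$$
For a vector $\lambda$ we write $\sigma(\lambda)=\sum_i\sigma(\lambda_i)$.

The predictions $\emptyset$ and $\mathbf Y$ are *trivial*: whether they err is known in advance. A *coin prediction* is $\emptyset$ with probability $\delta$ and $\mathbf Y$ otherwise, independently of everything else.

We use two known tools. The first is the method of statistically equivalent blocks of Wald [12] and Tukey [9]. Let $\alpha_1,\dots,\alpha_J$ be positive integers with sum $\alpha$. Take $\alpha-1$ i.i.d. items, each carrying a real *key* with a continuous distribution. To *cut with parameters* $(\alpha_j)$ is to divide the line into $J$ intervals at the keys of ranks $\alpha_1,\alpha_1+\alpha_2,\dots,\alpha-\alpha_J$. The following facts hold whatever the distribution of the items.

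- Interval $j$ has $\alpha_j-1$ of the keys in its interior.
- The probabilities of the intervals have the Dirichlet distribution $\mathrm{Dir}(\alpha_1,\dots,\alpha_J)$. Hence the intervals of further items form a Pólya urn sequence.
- Given the cuts and the interval of every other item, those items are independent, each with the original law conditioned on its interval.

The second tool concerns $q\sim\mathrm{Dir}(\alpha a)$, where $a$ is a positive probability vector. For every smooth concave function $f$ on the simplex,
$$\ln\mathbb E\,e^{f(q)}\le\max_{q'}\{f(q')-\alpha D(a\|q')\}.\tag{2}$$
For linear $f$ this is due to Perrault et al. [7, Theorem 3.3]. For concave $f$, replace $f$ by its tangent at the maximiser, which is an interior point. This does not decrease the left side and does not change the right side.

## 3 Main Result

Following [8], a teacher is a fixed injective *learning function* $\mathcal L$, defined on an infinite subset of $\mathbb N$, with $\mathcal L(n)\le n$. The label $y_{\mathcal L(n)}$ is disclosed at the end of trial $n$. Let $R_n=\{\mathcal L(i):i\le n\}$, and let $R_\infty$ be the range of $\mathcal L$.

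The teacher has *rate* $p$ if $|R_n|/n\to p$. It is *prompt* if the number of labels awaiting delivery,
$$w(n)=|R_\infty\cap\{1,\dots,n\}|-|R_n|,$$
is $o(n)$. Here are two examples.

**Slow teacher.** A teacher who reveals every $y_n$, with delay $o(n)$, is prompt and has rate 1.

**Lazy and slow teacher.** A teacher who reveals every $k$th label, with a fixed delay, is prompt and has rate $1/k$.

An *$\mathcal L$-predictor* computes $\Gamma_n$ measurably from $x_1,\dots,x_n$, the labels $y_i$ with $i\in R_{n-1}$, and an independent random seed. It is *exact* if $\mathrm{err}_1,\mathrm{err}_2,\dots$ are independent Bernoulli$(\delta)$ variables under every $P$.

To state the theorem we need one function. For distributions $a$ on $\mathbf Y$ and $b$ on the subsets of $\mathbf Y$, and for $0<r<\infty$, set
$$F_r(\lambda,a,b)=\max_q\Big\{\sum_{S\subseteq\mathbf Y}b(S)\ln\big(q(S)+e^\lambda q(\bar S)\big)-rD(a\|q)\Big\},\tag{3}$$
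where $q$ ranges over distributions on $\mathbf Y$. Informally, $r$ is the number of revealed labels per withheld label. The revealed labels look like a sample from $a$, but the truth may be $q$, and the divergence measures how unlikely that is.

**Lemma 1** *The function $F$ is jointly continuous, is 1-Lipschitz in $\lambda$, and lies between $\min(\lambda,0)$ and $\max(\lambda,0)$. As $\lambda\to0$,*
$$F_r(\lambda,a,b)=\lambda\,\mathbb E_a\psi+\frac{\lambda^2}2\Big(\sum_Sb(S)a(S)a(\bar S)+\frac{\mathrm{Var}_a\psi}r\Big)+O(|\lambda|^3),\tag{4}$$
*where $\psi(y)=\sum_{S\not\ni y}b(S)$. The remainder is uniform in $a$, in $b$, and in $r$ bounded away from zero.*

**Proof** Let $G(q)$ be the sum in (3). It is 1-Lipschitz in $\lambda$ and obeys the stated bounds, and both properties pass to $F$.

The expression being maximised is upper semicontinuous on a compact set, so $F$ is upper semicontinuous. Mixing $q$ with weight $\varepsilon$ of the uniform distribution raises $D(a\|q)$ by at most $-\ln(1-\varepsilon)$. Hence $F$ is also the supremum over positive rational $q$. This is a supremum of continuous functions, so $F$ is lower semicontinuous.

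The function $G$ is concave, and its gradient at $a$ can be written as $f=\lambda\psi+O(\lambda^2)$. Put $h=(f-\mathbb E_af)/r$, so that $|h|\le1/2$ for small $\lambda$. Then $G(q)\le G(a)+r\mathbb E_qh$. The inequality $\ln u\le u-1$ gives $\mathbb E_a\ln((1-h)q/a)\le-\mathbb E_qh$. Therefore
$$F_r\le G(a)-r\mathbb E_a\ln(1-h)=G(a)+\tfrac r2\mathbb E_ah^2+O(|\lambda|^3).$$
The choice $q=a(1+h)$ attains this value up to $O(|\lambda|^3)$. Expanding $G(a)$ gives (4). ∎

A *rule* $\pi$ assigns measurably to each $x$ a distribution $\pi(x)$ on subsets of $\mathbf Y$. Let $\mathrm{err}(\pi)$ and $\mathrm{unc}(\pi)$ be the probabilities under $P$ that a set drawn from $\pi(x)$ errs or is uncertain. Call $\pi$ *$r$-feasible* if
$$\mathbb E\,F_r(\lambda,\eta(x),\pi(x))\le\Lambda(\lambda)\quad\text{for all }\lambda\in\mathbb R.\tag{5}$$
The coin prediction is always feasible. Define
$$V_P(r)=\inf\{\mathrm{unc}(\pi):\pi\text{ is $r$-feasible}\},\qquad V_P(\infty)=\inf\{\mathrm{unc}(\pi):\mathrm{err}(\pi)=\delta\},$$
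$$W_P(p)=p\,V_P(\infty)+(1-p)\,V_P\Big(\frac p{1-p}\Big).$$
The value $W_P(1)=V_P(\infty)$ is the optimal rate for the ideal teacher.

**Theorem 1** *Let $\mathbf Y$ be finite, $\mathbf X$ countably generated and $\delta\in(0,1)$. Let $\mathcal L$ be a learning function of rate $p\in(0,1]$.*

- *If $\mathcal L$ is prompt, there is an exact $\mathcal L$-predictor such that, for every $P$,*
$$\lim_{n\to\infty}\mathrm{Unc}_n/n=W_P(p)\quad\text{a.s.}$$
- *For every exact $\mathcal L$-predictor and every $P$,*
$$\liminf_{n\to\infty}\mathrm{Unc}_n/n\ge W_P(p)\quad\text{a.s.}$$

Section 4 draws explicit consequences from the formula. We begin with the lower bound.

**Proof of the second statement** Assume $p<1$. For $p=1$ only the part of the argument about the trials in $R_n$ is needed. Put $r=p/(1-p)$, $M_n=\{1,\dots,n\}\setminus R_n$ and $\eta_k=\mathbb E(\eta\mid\mathcal A_k)$.

We use the following law of large numbers. Averages of i.i.d. variables with a finite fourth moment, taken over deterministic index sets of size at least $cn$, converge a.s. to their mean. This follows from the fourth moment bound and the Borel–Cantelli lemma.

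Let $\lambda$ be rational. Let $q(\cdot\mid x)$ be positive, rational, and constant on the cells of some $\mathcal A_k$. Let $Q$ have the same object distribution as $P$ and conditional label distribution $q$.

The seed, the first $n$ objects and the labels in $R_n$ determine $\Gamma_1,\dots,\Gamma_n$. Given these, the labels in $M_n$ are independent. Exactness under $Q$ therefore gives
$$\mathbb E_Q\prod_{i\in M_n}\big(q(\Gamma_i\mid x_i)+e^\lambda q(\bar\Gamma_i\mid x_i)\big)=\mathbb E_Q\prod_{i\in M_n}e^{\lambda\,\mathrm{err}_i}=e^{|M_n|\Lambda(\lambda)}.$$
Multiply the first product by $\prod_{i\in R_n}q(y_i\mid x_i)/\eta(y_i\mid x_i)$. The result has $P$-expectation at most $e^{|M_n|\Lambda(\lambda)}$. By Markov's inequality and the Borel–Cantelli lemma, $P$-a.s. for all large $n$,
$$\sum_{i\in M_n}\ln\big(q(\Gamma_i\mid x_i)+e^\lambda q(\bar\Gamma_i\mid x_i)\big)-\sum_{i\in R_n}\ln\frac{\eta(y_i\mid x_i)}{q(y_i\mid x_i)}\le|M_n|\Lambda(\lambda)+2\ln n.\tag{6}$$

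The following limits also hold a.s.

- The second sum in (6), divided by $|M_n|$, tends to $r\,\mathbb E D(\eta\|q)$. Its terms have a finite fourth moment because $u\ln^4u$ is bounded on $(0,1]$.
- Every cell $A$ of every $\mathcal A_k$ has limiting frequency $P(x\in A)$, both in $M_n$ and in $R_n$.
- The average of $\|\eta(x_i)-\eta_k(x_i)\|_1$ over $R_n$ tends to its expectation.
- The average of $\eta(\bar\Gamma_i\mid x_i)$ over $R_n$ tends to $\delta$. Indeed, the average of $\mathrm{err}_i$ does, and the difference vanishes by Azuma's inequality and the Borel–Cantelli lemma.

Fix an outcome for which these countably many statements hold. Choose a subsequence along which $\mathrm{Unc}_n/n$ tends to its lower limit. Refine it so that, for every cell $A$ and set $S$, the frequencies of $\{x_i\in A,\ \Gamma_i=S\}$ in $M_n$ and in $R_n$ converge.

For $A\in\mathcal A_k$, write the limit in $M_n$ as $P(x\in A)\,\pi_k(S\mid A)$. The $\pi_k$ form a bounded martingale on $\mathbf X$, so they converge a.e. to a rule $\pi$. The limits in $R_n$ give a rule $\pi'$ in the same way, and
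$$\liminf_n\mathrm{Unc}_n/n=p\,\mathrm{unc}(\pi')+(1-p)\,\mathrm{unc}(\pi).$$
The last two limits in the list give $|\mathrm{err}(\pi')-\delta|\le2\mathbb E\|\eta-\eta_k\|_1$ for all $k$. Hence $\mathrm{err}(\pi')=\delta$.

It remains to show that $\pi$ is $r$-feasible. For $\mathcal A_k$-measurable $q$ we have
$$\mathbb ED(\eta\|q)=\mathbb ED(\eta_k\|q)+\mathbb EH(\eta_k)-\mathbb EH(\eta),$$
where $H$ is entropy. Divide (6) by $|M_n|$, pass to the limit, and take the supremum over $q$ cell by cell. This gives
$$\mathbb EF_r(\lambda,\eta_k,\pi_k)\le\Lambda(\lambda)+r\big(\mathbb EH(\eta_k)-\mathbb EH(\eta)\big).$$
Let $k\to\infty$. Lemma 1 and bounded convergence give (5) for rational $\lambda$, and hence for all $\lambda$. ∎

The first statement needs three lemmas. The first of them turns an inequality between moment generating functions into exact independence, by adding a few trivial predictions.

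**Lemma 2** *Let $\varepsilon\in(0,1)$. Let $T$ be a random vector in $\{0,\dots,m_0\}^d$ with mean $\mu$ such that, for all $i$ and all $\lambda\in\mathbb R^d$,*
$$|\mu_i/m_0-\delta|\le\varepsilon\delta(1-\delta),\qquad\ln\mathbb Ee^{\lambda\cdot(T-\mu)}\le(1+\varepsilon)m_0\sigma(\lambda).\tag{7}$$
*Let $T^{(N)}$ be the sum of $N$ independent copies of $T$. Put $n=\lceil(1+2\varepsilon)m_0N\rceil$, and let $B$ be the law of $d$ independent Binomial$(n,\delta)$ variables. For all large $N$ there is a random vector $A\in\{0,\dots,n-m_0N\}^d$, independent of $T^{(N)}$, such that*
$$(1-\varepsilon)\,\mathbb P(T^{(N)}+A=j)\le B(j)\quad\text{for all }j.\tag{8}$$

**Proof** The vector $G_N=(T^{(N)}-N\mu)/\sqrt n$ converges in law to a centred Gaussian vector $G$. By (7),
$$\mathrm{Cov}\,G\preceq\frac{1+\varepsilon}{1+2\varepsilon}\,\delta(1-\delta)I.$$
So $\mathcal N(0,\delta(1-\delta)I-\mathrm{Cov}\,G)$ has a density $\varphi$. Choose a continuous probability density $g$, supported in some cube $[-c,c]^d$, with $(1-\varepsilon/2)g\le\varphi$.

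For $u\in\mathbb Z^d$ let $\mathbb P(A=u)$ be proportional to $g((u-n\delta\mathbf 1+N\mu)/\sqrt n)$. The first part of (7) gives $0<A_i<n-m_0N$ for large $N$. Thus only $j$ with $0<j_i<n$ need be considered. With $v=(j-n\delta\mathbf 1)/\sqrt n$, we have, uniformly in $j$,
$$\mathbb P(T^{(N)}+A=j)=(1+o(1))\,n^{-d/2}\,\mathbb Eg(v-G_N).$$

We first treat the tails. Choose $\lambda_i$ with $\Lambda'(\lambda_i)=j_i/n$. Since $\Lambda''\le1$, we have $|v_i|\le\sqrt n|\lambda_i|$. The Binomial$(n,j_i/n)$ law gives its mode $j_i$ mass at least a constant times $n^{-1/2}$. Exponential tilting therefore yields
$$B(j)\ge c_1n^{-d/2}\exp\big(-\sqrt n\,\lambda\cdot v+n\sigma(\lambda)\big).$$
The support of $g$ and (7) give
$$\mathbb Eg(v-G_N)\le\|g\|_\infty\exp\Big(c\sqrt n\|\lambda\|_1-\sqrt n\,\lambda\cdot v+\tfrac{1+\varepsilon}{1+2\varepsilon}\,n\sigma(\lambda)\Big).$$
By (1), for large $N$,
$$\frac{\mathbb P(T^{(N)}+A=j)}{B(j)}\le c_2\exp\Big(c\sqrt n\|\lambda\|_1-\tfrac{\varepsilon}{1+2\varepsilon}\,n\sigma(\lambda)\Big)\le c_3e^{-\sqrt n\|\lambda\|_1}\le c_3e^{-\|v\|_1}.$$
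The constants do not depend on $N$ or $j$. This proves (8) for $v$ outside a fixed compact set.

On that set $\mathbb Eg(v-G_N)$ converges uniformly to $\mathbb Eg(v-G)$, because $g$ is uniformly continuous. The limit is at most $(1-\varepsilon/2)^{-1}$ times the $\mathcal N(0,\delta(1-\delta)I)$ density. The de Moivre–Laplace local limit theorem now gives (8) for large $N$. ∎

We apply the lemma through an operation that we call *padding*. Suppose that a procedure makes $d$ consecutive rounds of $m_0$ predictions, and that the order within a round is immaterial. Suppose also that its vector $T$ of error counts has a law that does not depend on $P$ and satisfies (7). The padded procedure has $d$ rounds of $n$ predictions.

- With probability $1-\varepsilon$ it runs $N$ independent copies of the procedure. Round $i$ consists of round $i$ of all the copies, $A_i$ predictions $\emptyset$, and predictions $\mathbf Y$ in the remaining places.
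- With probability $\varepsilon$ it makes only trivial predictions. Their error counts are drawn from $\varepsilon^{-1}\big(B-(1-\varepsilon)\mathrm{Law}(T^{(N)}+A)\big)$, which is a probability distribution by (8).

Each round is executed in an independent, uniformly random order. The error counts have law $B$, and given the counts the positions of the errors are uniform. So the errors are independent Bernoulli$(\delta)$ variables. The expected fraction of added trivial predictions is $O(\varepsilon)$.

An *$(s,m)$ batch predictor* receives $s$ labelled examples. It then predicts for $m$ objects, one at a time, and receives no more labels. Its *cost* under $P$ is its expected fraction of uncertain predictions.

**Lemma 3** *There is a countable family of exact batch predictors with the following property. For every $P$ and $0<r<\infty$, the infimum of the costs of the members with $s\le rm$ is at most $V_P(r)$.*

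**Proof** Fix a small rational $\varepsilon>0$ and an $r$-feasible rule $\pi$ with $\mathrm{unc}(\pi)\le V_P(r)+\varepsilon$.

*Step 1: a finite approximation.* Number the cells of $\mathcal A_k$ as $1,\dots,J$, after merging the null cells into a non-null one. Let $\eta_k$ and $\pi_k$ be the cell averages of $\eta$ and $\pi$. Choose the following rational approximations, each within $\ell^1$ distance $\gamma_k\le1/k$ of its target:

- a number $r'\in[r/2,r]$, for $r$;
- a positive distribution $(\omega_j)$, for the cell probabilities;
- a positive distribution $a_j$, for $(1-1/k)\eta_k+1/(kK)$ on cell $j$;
- a distribution $b_j$, for $\pi_k$ on cell $j$.

Step 4 will place one more upper bound on $\gamma_k$. Put $F^k(\lambda)=\sum_j\omega_jF_{r'}(\lambda,a_j,b_j)$. By martingale convergence and Lemma 1, $F^k(\lambda)$ tends to the left side of (5). Also $u_k=\sum_j\omega_jb_j(|S|>1)$ tends to $\mathrm{unc}(\pi)$.

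By (4), $F^k(\lambda)=e_k\lambda+v_k\lambda^2/2+O(|\lambda|^3)$ uniformly in $k$, with $e_k$ and $v_k$ bounded. Comparison with $\Lambda$ near zero gives $e_k\to\delta$ and $\limsup v_k\le\delta(1-\delta)$. We claim that, for large $k$,
$$F^k(\lambda)-e_k\lambda\le(1+\varepsilon)\sigma(\lambda)\quad\text{for all }\lambda.\tag{9}$$
For small $|\lambda|$ this follows from the expansion. For large $|\lambda|$ it follows from (1) and $F^k\le\max(\lambda,0)\le\Lambda+O(1)$. On the remaining compact set $\sigma$ is bounded away from zero, and the 1-Lipschitz functions $F^k$ converge uniformly. This proves the claim.

Fix $k\ge1/\varepsilon$ such that (9) holds, $|e_k-\delta|\le\varepsilon\delta(1-\delta)$ and $u_k\le V_P(r)+2\varepsilon$. Take a large $m_0$ such that all the numbers $m_0\omega_jb_j(S)$ and $r'm_0\omega_ja_j(y)$ are integers.

*Step 2: an idealised predictor.* Imagine $J$ independent sources of i.i.d. labels, with arbitrary unknown laws. Suppose that the predictor may choose the source of each label that it predicts.

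Give each example an independent pair $(\xi,\tau)$. Here $\tau$ is uniform on $[0,1]$. Independently of $\tau$, the map $\xi:\mathbf Y\to\mathbf Y$ is the identity with probability $1-1/k$, and otherwise is a uniformly random constant. The key of a candidate label $y$ is $\xi(y)+\tau$.

A *unit* does the following for each source $j$. It takes $r'm_0\omega_j-1$ revealed labels and cuts their keys with parameters $r'm_0\omega_ja_j(y)$, $y\in\mathbf Y$. The resulting intervals are indexed by $\mathbf Y$. For each $S$ it then executes $m_0\omega_jb_j(S)$ *instructions* of the form $(j,S)$. Such an instruction predicts a fresh label from source $j$ by the set
$$\{y:\text{the interval containing }\xi(y)+\tau\text{ has its index in }S\}.$$

The vectors $q_j$ of interval probabilities are independent, with laws $\mathrm{Dir}(r'm_0\omega_ja_j)$. Given them, the instructions err independently, and $(j,S)$ errs with probability $q_j(\bar S)$. So the joint law of the errors does not depend on the sources. The number $T$ of errors among the unit's $m_0$ predictions has mean $m_0e_k$, and (2) gives $\ln\mathbb Ee^{\lambda T}\le m_0F^k(\lambda)$.

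By (9), condition (7) holds in dimension one. Pad $N$ units, and put $d=m_0N$. We obtain a random list of $n=\lceil(1+2\varepsilon)d\rceil$ instructions, some of them trivial. When the list is executed in uniformly random order, its errors are independent Bernoulli$(\delta)$ variables. At most a fraction $\omega_j/(1+2\varepsilon)$ of the list refers to source $j$.

*Step 3: objects chosen by Nature.* Give an object in cell $j$ the key $j+\tau'$, with a fresh uniform $\tau'\in[0,1]$. Take $r'd-1$ labelled examples and cut their object keys with parameters $r'd\omega_j$. Interval $j$ will serve as source $j$. It contains enough labelled examples for the $N$ units, and we deal them out in their original order.

We now make $d$ predictions, drawing instructions from the list without replacement. Before trial $i$, let $\kappa_i(j)$ be the fraction of the remaining instructions that refer to source $j$. Let $\rho_i(j)$ be the Pólya probability that the next object falls in interval $j$, given the intervals of the earlier test objects. Both numbers are known to the predictor.

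If $\kappa_i(j)>\rho_i(j)$ for some $j$, *stop*, and make coin predictions from then on. Otherwise observe the interval $j$ of the new object. With probability $\kappa_i(j)/\rho_i(j)$, execute a uniformly chosen remaining instruction for source $j$. With the complementary probability, execute a uniformly chosen remaining trivial instruction.

Until the stop, each remaining instruction is equally likely to come next. For the analysis, complete the order uniformly at random and execute the unused instructions on fictitious fresh labels. The completed order is then uniform.

Condition on the object cuts, the intervals of all objects, the ordered list and the stopping time. The labels are then distributed as in Step 2, so the conditional law of the completed error sequence depends only on the ordered list. It follows that the completed errors are independent Bernoulli$(\delta)$ variables. The joint law of the ordered list and the stopping time does not depend on $P$. Hence neither does the law $\nu$ of the $d$ actual errors.

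Let $\beta$ be the law of $d$ independent Bernoulli$(\delta)$ variables. For some $c>0$ and all large $N$,
$$\nu\le(d+1)\beta,\qquad\Delta:=\|\nu-\beta\|_{\mathrm{TV}}\le e^{-cd}.\tag{10}$$
For the first inequality, note that the number of executed instructions has $d+1$ possible values. Each value contributes at most $\beta(z)$ to $\nu(z)$.

For the second, we bound the probability of stopping. At least $2\varepsilon d$ instructions always remain. By Hoeffding's inequality for sampling without replacement, the event $\kappa_i(j)>\omega_j/(1+\varepsilon)$ has probability exponentially small in $d$. The martingale $\rho_i(j)$ starts at $\omega_j$ and has increments at most $1/(r'd)$. By Azuma's inequality, the event $\rho_i(j)<\omega_j/(1+\varepsilon)$ is also exponentially unlikely. A union bound over $i$ and $j$ proves (10).

*Step 4: the cost.* The object keys have a positive density on $[1,J+1]$. Take $\gamma_k$ small and then $m_0$ large. With probability at least $1-\varepsilon$, the object cuts are then as close as we wish to $2,\dots,J$. On this event the label law of source $j$ is as close as we wish to the value of $\eta_k$ on cell $j$. So the law of $\xi(y)$ is close to $a_j$.

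The label keys have density at least $1/(kK)$ on $[1,K+1]$. We can therefore also ensure that, for any given unit and source, the label cuts are within $\varepsilon$ of $2,\dots,K$ with conditional probability at least $1-\varepsilon$. If in addition $\xi$ is the identity and $\varepsilon<\tau<1-\varepsilon$, the instruction $(j,S)$ outputs exactly $S$. Counting all trivial predictions as uncertain, we find that the predictor of Step 3 has cost at most $u_k+O(\varepsilon)$, with an absolute implied constant.

*Step 5: restoring exactness.* We show that, for large $d$, an error vector $z\sim\nu$ satisfies (7) with $1$ in place of $m_0$. Its mean $\mu$ has $|\mu_i-\delta|\le\Delta$, which gives the first condition. Put $\Sigma=\sigma(\lambda)$ and $\ell=\|\lambda\|_1$. By (1), $\ell\le C(\sqrt{d\Sigma}+\Sigma)$ for a constant $C$ depending only on $\delta$.

If $\Sigma\ge(2/\varepsilon)\ln(d+1)$, then (10) gives
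$$\ln\mathbb E_\nu e^{\lambda\cdot(z-\mu)}\le\ln(d+1)+\Sigma+\Delta\ell\le(1+\varepsilon)\Sigma.$$

Otherwise $\ell\le2C\sqrt{d\Sigma}=o(d)$. With $\chi(u)=e^u-1-u$,
$$\mathbb E_\nu e^{\lambda\cdot(z-\mu)}-e^\Sigma=\mathbb E_\nu\chi(\lambda\cdot(z-\mu))-\mathbb E_\beta\chi(\lambda\cdot(z-\delta\mathbf 1)).$$
On $[-\ell,\ell]$ we have $0\le\chi\le\ell^2e^\ell$ and $|\chi'|\le\ell e^\ell$. So the difference is at most $2\Delta\ell^2e^\ell$, which by (10) is at most $\varepsilon\Sigma$. Since $e^\Sigma+\varepsilon\Sigma\le e^{(1+\varepsilon)\Sigma}$, the second condition holds in this case too.

Now pad the predictor of Step 3, treating each of its $d$ trials as a round. The result is exact, has $s\le rm$, and costs at most $V_P(r)+O(\varepsilon)$. It is specified by a coarsening of some $\mathcal A_k$ and finitely many rational numbers, once we fix one choice of padding laws for each specification. Its exactness does not depend on the $P$ used to select these parameters. This gives the countable family. ∎

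The revealed trials are easier. A *chain predictor* works for a fixed finite number of trials with an ideal teacher, and its cost is defined as before. The next lemma is the usual TCM construction [10, 11], in the form that we need.

**Lemma 4** *There is a countable family of exact chain predictors whose costs have infimum at most $V_P(\infty)$ for every $P$. For each of them, the examples of the chain, after a fresh uniform shuffle, form an i.i.d. sample independent of the errors.*

**Proof** Take a rational rule $\pi$ that is constant on the cells of some $\mathcal A_k$. At trial $i$ draw $S_i\sim\pi(x_i)$ and independent uniform $\tau_i,\tau_i'\in[0,1]$. Give label $y$ the score $\mathbf 1\{y\notin S_i\}+\tau_i$. Exclude $y$ if the number of earlier examples with a higher score, plus $\tau_i'$, is at most $\delta i$.

The permutation that sorts the true scores is uniform and independent of the sorted examples. The sequential ranks are therefore independent and uniform. This gives exactness and the claim about shuffling.

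By $L^1$ approximation, we can choose $\pi$ with $\mathrm{unc}(\pi)\le V_P(\infty)+\varepsilon$ and with $\mathrm{err}(\pi)$ arbitrarily close to $\delta$. The upper $\delta$-quantile of the score is then within $\varepsilon$ of 1. For large $i$ the prediction equals $S_i$ with probability $1-O(\varepsilon)$. So a long chain costs at most $V_P(\infty)+O(\varepsilon)$. ∎

**Proof of the first statement** Choose a nonincreasing sequence $\theta(n)\to0$ such that $\theta(n)\ge1/n$ and
$$\big||R_n|-pn\big|+w(n)\le n\theta(n).$$
Divide time into epochs $(t_{j-1},t_j]$ of lengths $h_j$, where $t_0=0$, $t_1=1$ and $h_{j+1}=\lceil t_j\sqrt{\theta(t_j)}\rceil$. Then
$$\sqrt j\le h_{j+1}\le(1+o(1))h_j,\qquad h_j=o(t_j),\qquad t_j\theta(t_{j-1})=o(h_j).$$
Call a trial *answered* if its label arrives by the end of its epoch. Epoch $j$ has $ph_j+o(h_j)$ answered trials, and they are known in advance.

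Let $D_j\to\infty$ so slowly that $D_j\le j^{1/4}$ and $D_jt_j\theta(t_{j-1})=o(h_j)$. Enumerate the chain predictors of Lemma 4. If $p<1$, also enumerate the batch predictors of Lemma 3 with $s\le mp/(1-p)$.

*Stage $j$* consists of the answered trials of epoch $j$ and the unanswered trials of epoch $j+1$. It has three parts.

1. From the first $j$ members of each list, keep those that use at most $D_j$ examples. Estimate the cost of each by as many independent runs as the answered examples of epoch $j-1$ allow. Select the member of each list with the least estimate.

2. Serve the answered trials of epoch $j$ by copies of the selected chain predictor. Give each trial to an unfinished copy that has received all its earlier labels, and start a new copy only if there is none. This is the pooling device of [5]. At most $1+t_j\theta(t_{j-1})$ copies are unfinished at any time. So all but $o(h_j)$ answered trials lie in completed chains.

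3. Shuffle the examples of each chain. Deal them, in disjoint groups of $s$, to copies of the selected batch predictor. These copies serve the unanswered trials of epoch $j+1$, in groups of $m$. Since $s\le mp/(1-p)$, all but $o(h_{j+1})$ of those trials are served.

All other trials receive coin predictions. These include the trials of the finitely many stages where selection is impossible, and all unanswered trials when $p=1$.

Condition on the examples and randomness of the earlier stages. The selections for stage $j$ are then fixed, and its examples are fresh. By Lemma 4, the chain errors are independent Bernoulli$(\delta)$ variables, and they are independent of the i.i.d. sample handed to the batch predictors. By Lemma 3, all errors of the stage are conditionally independent Bernoulli$(\delta)$ variables. Hence the predictor is exact.

For any fixed tolerance, Hoeffding's inequality bounds the probability that some estimate in stage $j$ is inaccurate by $O(je^{-cj^{1/4}})$. The same bound controls the deviations of the realised numbers of uncertain predictions, relative to the epoch lengths. These bounds are summable, and every member of each list is eventually considered. So a.s. epoch $j$ contains at most $(W_P(p)+o(1))h_j$ uncertain predictions.

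Since $h_j=o(t_j)$, we get $\limsup\mathrm{Unc}_n/n\le W_P(p)$ a.s. The second statement turns this into a limit. ∎

## 4 Remarks on the optimal rate

In this section $0<p<1$ and $r=p/(1-p)$. By convexity, the sum over $S$ in (4) is at least $\mathrm{Var}_a\psi$. Comparing (4) with (5) therefore shows that every $r$-feasible rule satisfies
$$\mathrm{err}(\pi)=\delta,\qquad\mathbb E\,\mathrm{Var}_{\eta(x)}\psi_x\le p\,\delta(1-\delta),\tag{11}$$
where $\psi_x(y)$ is the probability that $\pi(x)$ excludes $y$. In particular, $V_P(\infty)\le V_P(r)$.

**Every rate below one has a price.** Let $\delta<1-1/K$. Suppose that, for every object, label 1 has probability $1-\delta$ and the other labels are equally likely. Then $V_P(\infty)=0$. If $\mathrm{err}(\pi)=\delta$ and $\mathrm{unc}(\pi)\to0$, the probability of the set $\{1\}$ must tend to one. The variance in (11) then tends to $\delta(1-\delta)$, which is not allowed. So for this $P$ we have $W_P(p)>0$ for every $p<1$.

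**A square-root law.** Let $\delta<1-1/K$, and let $u_0=1-\delta K/(K-1)$ be the rate of the blind predictor. Suppose that $\eta(y\mid x)\ge\eta_0>0$ a.s. for all $y$, and that $\eta(x)$ is not a.s. uniform. Then there are positive constants $c_1,c_2$, depending only on $P$ and $\delta$, such that
$$c_1\sqrt p\le u_0-W_P(p)\le c_2\sqrt p .$$

Put $e_0=1-1/K$. A set with at most one element excludes at least a fraction $e_0$ of the labels. The Cauchy–Schwarz inequality and (11) give, for every feasible rule,
$$e_0(1-\mathrm{unc}(\pi))\le\mathbb E\,\frac1K\sum_y\psi_x(y)\le\delta+\sqrt{\frac{p\,\delta(1-\delta)}{K\eta_0}} .$$
Since $W_P(p)\ge V_P(r)-p$, the right-hand inequality follows.

For the left-hand inequality, let $e_*<e_0$ be the Bayes error. Put $c_0=\delta/e_0<1$ and $\gamma=\varepsilon\sqrt p$, with $\varepsilon$ small. Let $\pi$ output a most probable label with probability $\gamma$, a uniformly random label with probability $c_0-\gamma e_*/e_0$, and $\mathbf Y$ otherwise. Then $\mathrm{unc}(\pi)=u_0-\gamma(1-e_*/e_0)$. It suffices to show that $\pi$ is feasible for some $\varepsilon$ not depending on $p$.

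Let $\Lambda_0(\lambda)=\ln(1-e_0+e_0e^\lambda)$. By strict concavity of the logarithm, $\Lambda-c_0\Lambda_0$ is at least a positive constant times $\lambda^2$, $\lambda$ and $1$ on the ranges $|\lambda|\le1$, $\lambda\ge1$ and $\lambda\le-1$ respectively.

For every $q$, the random labels contribute at most $(c_0-\gamma e_*/e_0)\Lambda_0$ to (3). By Hoeffding's lemma and Pinsker's inequality, the maximum of the remaining terms has expectation at most
$$\gamma e_*\lambda+(\gamma+\gamma^2/r)\lambda^2/8 .$$
It is also at most $\gamma\max(\lambda,0)$. Now use $\Lambda_0\ge\max(e_0\lambda,-\ln K)$ and $\gamma^2/r\le\varepsilon^2$. On the same three ranges, $\mathbb EF_r-c_0\Lambda_0$ is at most $\varepsilon\lambda^2$, $\varepsilon\lambda$ and $\varepsilon\ln K$. So (5) holds for small $\varepsilon$.

**Noise-free labels.** Suppose that the label is a function of the object. Then $V_P(\infty)=0$ and the variance in (11) vanishes, so any price comes from the rest of (5). Let
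$$M(r)=\max_{0\le u\le1}u^{1-\delta}(1-u)^r,$$
which decreases from 1 to 0, and define $r_\delta$ by $M(r_\delta)=\delta$. Then
$$W_P(p)=0\ \text{ if }r\ge r_\delta,\qquad W_P(p)>0\ \text{ if }r<r_\delta-\delta .$$

For the first claim, output the true label with probability $1-\delta$ and $\emptyset$ otherwise. Put $t=e^\lambda-1$. If $t\le r/(1-\delta)$, the maximum in (3) is attained at $q=\eta(x)$, and $F_r=\delta\lambda\le\Lambda$. For larger $t$, direct maximisation gives, with $v=1/t$,
$$F_r-\Lambda=\ln M(r)+(1+r)\ln(1+v)-\ln(\delta+v).$$
The derivative in $v$ has the sign of the increasing function $rv+(1+r)\delta-1$. So the maximum over $0\le v\le(1-\delta)/r$ is at an endpoint. The value at the right endpoint is nonpositive by the previous case. The value at zero is $\ln(M(r)/\delta)\le0$.

For the second claim, let $q$ give mass $u$ to one wrong label and mass $1-u$ to the true label. A feasible rule has error $\delta$. It therefore outputs the true singleton with probability at most $1-\delta$, and a wrong singleton with probability at most $\delta$. For $\lambda>0$, condition (5) implies
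$$\Lambda(\lambda)\ge(1-\mathrm{unc}(\pi))\lambda+(1-\delta)\ln u+(r+\delta)\ln(1-u).$$
Maximising over $u$ gives
$$\lambda\,\mathrm{unc}(\pi)\ge\ln M(r+\delta)-\ln\big(\delta+(1-\delta)e^{-\lambda}\big).$$
When $r+\delta<r_\delta$, the right side is positive for a large fixed $\lambda$. Hence $V_P(r)>0$.

For $\delta=0.05$ one finds $r_\delta\approx7.71$. Withholding every ninth label gives $r=8$, and withholding every eighth gives $r=7$. This is the second example of the introduction.
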